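# Spectral Curvature Clustering for Arbitrary Arrangements of Flats

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Theoretical Spectral Curvature Clustering (TSCC) algorithm segments data lying near affine subspaces of a common dimension $d$. We ask what it computes when $d$ is only an upper bound on the dimensions. Its affinity tensor then stays far from the perfect tensor on which the analysis of Chen and Lerman rests, even without noise. We prove that TSCC still separates every arrangement of distinct flats that is not contained in a single $d$-flat. The flats may intersect, be dependent, or lie inside one another. The reason is that the limit of the tensor, which is determined by a polymatroid, always has full rank. The guarantee allows adversarial noise and a fixed fraction of adversarial outliers, and it locates all the misclassified points. For independent flats of equal dimension and weight, overestimating $d$ lowers the number of uniformly sampled columns that TSCC needs from exponential to polynomial.

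**Keywords:** Hybrid linear modeling, mixed dimensions, multi-way spectral clustering, polar curvature, polymatroids, perturbation analysis

## 1 Introduction

In *Hybrid Linear Modeling* (HLM) one observes points near several flats and must decide which flat produced each point. The TSCC algorithm of Chen and Lerman [8], built on [11, 17], measures how close each set of $d+2$ points is to a $d$-flat. It unfolds the resulting tensor and applies spectral clustering. The analysis in [8] compares this tensor with a *perfect tensor*, which equals one on tuples from a single cluster and zero on all others.

That analysis is written for flats of a common dimension, and a remark in the introduction of [8] proposes taking $d$ to be the largest dimension when they differ. The comparison does not survive this change. Any $d+1$ points of a flat of dimension below $d$ lie in a $d$-flat with any other point. The incidence constant of [8] therefore equals one, and [8, Theorem 5.1] does not apply. Moreover, several small flats can imitate a large one. For $d=2$, the curvatures among points of two coplanar lines are exactly those among points of one plane. We therefore ask: *which arrangements of flats can TSCC separate?*

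Earlier guarantees do not settle this. The bounds for planted hypergraphs in [10] require a population eigengap, whose existence is the issue here. The local methods of [3, 4] treat mixed dimensions for separated clusters, and [4] suggests several runs with different values of $d$. Sparse and thresholding methods [13, 20, 23] allow unequal dimensions, but their affinity or incoherence conditions exclude nested subspaces. Algebraic methods [21, 22] use the polynomials vanishing on the union, which a nested flat does not change. The analysis of RANSAC in [5] assumes clean data in general position. Chakraborty and Nguyen [7] show that mixtures with distinct affine hulls are identifiable, which does not imply that a spectral method separates them.

We show that TSCC separates every arrangement of flats of dimensions between $1$ and $d$, unless the arrangement lies in one $d$-flat. In that exceptional case all curvatures vanish. To our knowledge this is the first guarantee for a spectral method on noisy data that covers all such arrangements.

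The proof has two steps. First, we identify the limit of the tensor and prove that its unfolding has rank equal to the number of flats, with an eigengap bound that does not depend on their positions (Theorem 3.2). The combinatorial core extends an argument of Murai, Nagaoka and Yazawa [16] from matroids to polymatroids. Second, we compare the observed tensor with its limit row by row (Theorem 4.1). The degenerate tuples that spoil the perfect tensor help in this step, because they give every point a large degree. Consequently the degree assumption of [8] is not needed.

Section 2 describes the model and the algorithm. Section 3 studies the limit tensor. Section 4 states the main result, shows that its description of the errors is sharp in an example, and discusses overestimation of $d$. Section 5 lists open questions. The proofs are in the appendix.

## 2 Background

### 2.1 Notation and Basic Definitions

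Let $\mathrm B$ be the closed unit ball of $\mathbb R^D$, let $\mathrm E=\{1,\dots,K\}$ with $K\ge2$, and put $m=d+2$. For $\mathbf v\in\mathbb R^K$ and $\mathrm T\subseteq\mathrm E$ we write $\mathbf v(\mathrm T)=\sum_{k\in\mathrm T}v_k$. The indicator vector of $\mathrm T$ is $\mathbf 1_{\mathrm T}$, and $\mathbf e_k=\mathbf 1_{\{k\}}$. A prime denotes transposition.

The *lift* of $\mathbf z\in\mathbb R^D$ is $\hat{\mathbf z}=(\mathbf z,1)$. Points are affinely independent exactly when their lifts are linearly independent. We denote by $\Delta(\mathbf z_1,\dots,\mathbf z_j)$ the volume of the simplex with these vertices, multiplied by $(j-1)!$. Thus $\Delta(\mathbf x,\mathbf z)=\operatorname{dist}(\mathbf x,\operatorname{aff}\mathbf z)\,\Delta(\mathbf z)$ for a point $\mathbf x$ and a tuple $\mathbf z$.

### 2.2 Hybrid Linear Modeling with Mixed Dimensions

Let $F_1,\dots,F_K$ be distinct flats of dimensions $d_k\ge1$, and let $\mu_k$ be a Borel probability measure on $F_k\cap\mathrm B$. We make the following assumption throughout.

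**Assumption 1.**

1. $\min_k d_k<d<\dim\operatorname{aff}(F_1\cup\dots\cup F_K)$, and $d_k>d$ for at most one $k$.
2. $\mu_k(H)=0$ for every flat $H$ of dimension at most $d$ that does not contain $F_k$.

The first inequality sets aside the case $d_1=\dots=d_K=d$, which is the subject of [8]. The optional flat of dimension above $d$ represents a background cluster of any weight. Two such flats would have equal rows in the limit tensor below. The second condition holds, for instance, when $\mu_k$ has a density on $F_k$.

**Problem 1.** Each index $i\le N$ has a label $k(i)\in\mathrm E$. The label $k$ occurs $\pi_kN$ times, and $p=\min_k\pi_k>0$. The clean points $\mathbf y_i\sim\mu_{k(i)}$ are independent. We observe a *$(\tau,\eta)$-corruption* of them: points $\mathbf x_1,\dots,\mathbf x_N\in\mathrm B$ such that $\|\mathbf x_i-\mathbf y_i\|\le\tau$ outside a set $\mathrm O$ of at most $\eta N$ indices. The corruption may depend on the whole sample. The goal is to recover the labels outside $\mathrm O$, up to a permutation of $\mathrm E$.

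### 2.3 The Polar Tensor and the TSCC Algorithm

The polar curvature of $m$ distinct points is
$$
c_{\mathrm p}(\mathbf z)=\operatorname{diam}(\mathbf z)\,\Delta(\mathbf z)\Big(\sum_{i}\prod_{j\ne i}\|\mathbf z_j-\mathbf z_i\|^{-2}\Big)^{1/2}.
$$
If the points lie in $\mathrm B$ and their mutual distances are at least $s$, then
$$
2^{-d}\Delta(\mathbf z)\le c_{\mathrm p}(\mathbf z)\le 2\sqrt m\,s^{-(d+1)}\Delta(\mathbf z).\tag{1}
$$

A *column* is a tuple $J\in\{1,\dots,N\}^{d+1}$, and $\mathbf x_J$ is the corresponding tuple of points. Given $d$, $K$ and $\sigma>0$, TSCC proceeds as follows.

1. Set $A_{iJ}=e^{-c_{\mathrm p}(\mathbf x_i,\mathbf x_J)/\sigma}$ if these $m$ points are distinct, and $A_{iJ}=0$ otherwise.
2. Let $W_{ij}$ be the average of $A_{iJ}A_{jJ}$ over the columns.
3. Set $\mathbf D=\operatorname{diag}(\mathbf W\mathbf 1)$ and $\mathbf Z=\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}$.
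4. Let $\mathbf U\in\mathbb R^{N\times K}$ contain $K$ leading orthonormal eigenvectors of $\mathbf Z$.
5. Partition the rows of $\mathbf U$ by minimizing the $K$-means objective.

Averaging instead of summing in Step 2 does not affect $\mathbf Z$. The *sampled* algorithm averages over $n$ independent, uniformly chosen columns. As in [8], $\mathrm{TV}(\mathbf U)$ denotes the $K$-means cost of the true partition of the rows of $\mathbf U$.

## 3 Analysis of TSCC with the Limit Tensor

### 3.1 The Limit Tensor

Let $V_{\mathrm T}$ be the span of the lifts of all points of $\bigcup_{k\in\mathrm T}F_k$, and put
$$\rho(\mathrm T)=\min(\dim V_{\mathrm T},\,m).$$
This is a polymatroid rank function: it is integer valued, monotone and submodular, with $\rho(\emptyset)=0$. Assumption 1 gives $\rho(\mathrm E)=m$.

The *type* of a tuple is the vector $\mathbf b\in\mathbb Z_{\ge0}^K$ counting its labels, and the *size* of $\mathbf b$ is $\mathbf b(\mathrm E)$. A type is *independent* if $\mathbf b(\mathrm T)\le\rho(\mathrm T)$ for all $\mathrm T$. The sets where equality holds are *tight*. By submodularity, a union of tight sets is tight.

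**Definition 3.1.** The *shadow* of a type $\mathbf b$ of size $d+1$ is
$$\mathrm S(\mathbf b)=\{k:\ \mathbf b+\mathbf e_k\text{ is dependent}\}.$$
We denote by $\mathcal I$ the set of independent types of size $d+1$. For $\mathbf b\in\mathcal I$, let $H_{\mathbf b}$ be the affine hull of $\bigcup_{k\in\mathrm S(\mathbf b)}F_k$.

The shadow of a dependent type is $\mathrm E$. The shadow of $\mathbf b\in\mathcal I$ is its largest tight set. Hence $H_{\mathbf b}$ is empty or has dimension at most $d$, and $F_k\subseteq H_{\mathbf b}$ exactly when $k\in\mathrm S(\mathbf b)$. The next lemma gives the geometric meaning of these notions (see Appendix A.1).

**Lemma 3.1.** *Let $\mathbf z$ consist of at most $m$ independent random points, $b_k$ of them drawn from $\mu_k$.*

1. *If $\mathbf b$ is dependent, then $\mathbf z$ is affinely dependent. Otherwise it is almost surely affinely independent.*
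2. *Let $\mathbf b\in\mathcal I$. Then $V_{\mathrm S(\mathbf b)}\subseteq\operatorname{span}\hat{\mathbf z}$ whenever $\mathbf z$ is affinely independent. Each fixed vector outside $V_{\mathrm S(\mathbf b)}$ is almost surely outside $\operatorname{span}\hat{\mathbf z}$.*

For a column $J$ of type $\mathbf b$, put $R_k(J)=1$ if $k\in\mathrm S(\mathbf b)$ and $R_k(J)=0$ otherwise. For clean data and distinct indices, $A_{iJ}\to R_{k(i)}(J)$ almost surely as $\sigma\to0$. We call the array $R_{k(i)}(J)$ the *limit tensor*.

The type $\mathbf b$ of a uniform column is multinomial with parameters $d+1$ and $\boldsymbol\pi$. Define
$$
G_{kl}=\Pr\big(k,l\in\mathrm S(\mathbf b)\big),\qquad \delta_k=\sum_lG_{kl}\pi_l,\qquad \beta=\Pr(\mathbf b\text{ is dependent}).
$$
The type $(d+1)\mathbf e_k$ is dependent when $d_k<d$. Therefore $p^{d+1}\le\beta\le\delta_l\le1$ for all $l$. Steps 2 and 3 turn the limit tensor into the matrix
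$$\widetilde Z_{ij}=\frac{G_{k(i)k(j)}}{N\sqrt{\delta_{k(i)}\delta_{k(j)}}},$$
whose rank is at most $K$. Its $K$th largest eigenvalue is
$$
\gamma=\min_{\mathbf v\ne0}\frac{\mathbf v'\mathbf G\mathbf v}{\sum_kv_k^2\,\delta_k/\pi_k}\ \ge\ p\,\lambda_{\min}(\mathbf G).\tag{2}
$$

### 3.2 The Rank of the Limit Tensor

The matrix $\widetilde{\mathbf Z}$ has no zero entry. The following theorem (proved in Appendix A.3) shows that its leading eigenspace is nevertheless the one obtained from the perfect tensor.

**Theorem 3.2.** *The matrix $\mathbf G$ is positive definite, and*
$$\gamma\ge\frac{p^{d+2}}{4^K(2d+1)^2}.$$
*In particular, the $K$ leading eigenvectors of $\widetilde{\mathbf Z}$ span the same space as the indicator vectors of the clusters.*

**Example 3.2 (two planes and their common line).** Let $F_1=F_2\cap F_3$ be a line in $\mathbb R^3$, and let $d=2$. No column singles out any one flat. The nonempty shadows are $\{1,2\}$, $\{1,3\}$ and $\mathrm E$. Their indicator vectors still span $\mathbb R^3$.

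**Remark 3.3.** The exponent $d+2$ is optimal. Take a line and two $d$-flats with linearly independent lifted spans and weights $1-2p,p,p$. The vector $\mathbf v=\mathbf e_2-\mathbf e_3$ has $\mathbf v'\mathbf G\mathbf v=2p^{d+1}$. By (2), $\gamma\le p^{d+2}/\beta\le p^{d+2}(1-2p)^{-(d+1)}$.

Call $\mathrm S\subseteq\mathrm E$ *closed* if $\rho(\mathrm S\cup\{k\})>\rho(\mathrm S)$ for every $k\notin\mathrm S$. A closed set need not be a shadow. Theorem 3.2 rests on the fact that it can always be reconstructed from shadows with small coefficients (see Appendix A.2).

**Lemma 3.3.** *For every closed set $\mathrm S$ there are numbers $w_{\mathbf b}\ge0$ such that*
$$
\mathbf 1_{\mathrm E\setminus\mathrm S}=\sum_{\mathbf b\in\mathcal I}w_{\mathbf b}\,\mathbf 1_{\mathrm E\setminus\mathrm S(\mathbf b)},\qquad\sum_{\mathbf b\in\mathcal I}w_{\mathbf b}\le m-\rho(\mathrm S).
$$

### 3.3 The Effect of Unfolding

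Clique averaging [1, 10] forms pairwise weights by averaging the tensor over its last $d$ indices. For the limit tensor, this replaces $\mathbf G$ with
$$M_{kl}=\Pr(\mathbf e_k+\mathbf e_l+\mathbf b\text{ is dependent}),$$
where $\mathbf b$ is now multinomial with parameters $d$ and $\boldsymbol\pi$. Such averaging is known to lose information in some block models [14]. Here it can lose one eigenvector, and never more (see Appendix A.4).

**Proposition 3.4.** *The matrix $\mathbf M$ has at least $K-1$ positive eigenvalues. The remaining eigenvalue can be negative.*

Thus Theorem 3.2 depends on the way TSCC forms its weights.

## 4 Probabilistic Analysis of TSCC

### 4.1 Basic Setting and Definitions

A point of $F_k$ can look atypical when it is close to a flat $H_{\mathbf b}$ that does not contain $F_k$. We measure this by the *margin*
$$
h(\mathbf y)=\min\Big(\{1\}\cup\{\operatorname{dist}(\mathbf y,H_{\mathbf b}):\ \mathbf b\in\mathcal I,\ H_{\mathbf b}\ne\emptyset,\ \mathbf y\notin H_{\mathbf b}\}\Big).
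$$
The margin is positive at every point.

### 4.2 The Main Result

The following theorem is proved in Appendix A.5.

**Theorem 4.1.** *Let*
$$0<\eta\le10^{-7}\,p\,\beta^4\gamma^2/m^2,\qquad N\ge m^2/\eta,\qquad\xi=47\,m\sqrt\eta/\beta^2.$$
*There are constants $L\ge1$ and $\sigma_0>0$, depending only on the flats, the measures, $d$ and $\eta$, with the following property. With probability at least $1-3Ne^{-2N\eta^2/m^2}$, for every $\sigma\le\sigma_0$ and every $(\sigma/L,\eta)$-corruption of the sample:*

1. *$\|\mathbf Z-\widetilde{\mathbf Z}\|_{\mathrm F}\le\xi\le\gamma/4$, so exactly $K$ eigenvalues of $\mathbf Z$ exceed $\xi$;*
2. *$\mathrm{TV}(\mathbf U)\le4\xi^2/\gamma^2$;*
3. *up to a permutation of $\mathrm E$, TSCC correctly labels every $i\notin\mathrm O$ with $h(\mathbf y_i)\ge L\sigma$.*

*For each such input, the sampled algorithm satisfies the same conclusions with probability at least $1-2N^2e^{-2n\eta}$ over the choice of columns.*

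Since $K\le1/p$, Theorem 3.2 lets us choose $\eta$ in terms of $d$ and $p$ alone. The required sample size, the tolerated fraction of outliers and the number $n=O(\eta^{-1}\log N)$ of columns are then independent of $D$, of the measures and of the angles between the flats. These enter only through $L$ and $\sigma_0$.

To convert the theorem into an error rate, let $\kappa\ge1$ be the least value of $d_k-\dim(F_k\cap H_{\mathbf b})$ over all $\mathbf b\in\mathcal I$ and $k\notin\mathrm S(\mathbf b)$ with $F_k\cap H_{\mathbf b}\ne\emptyset$. Set $\kappa=\infty$ if there is no such pair. The next statement is proved in Appendix A.6.

**Corollary 4.2.** *In the setting of Theorem 4.1, the following hold.*

1. *For clean data, with the probability stated there, TSCC labels all points correctly for every sufficiently small $\sigma$.*
2. *Suppose that each $\mu_k$ has a bounded density on $F_k$. For small $\tau>0$ and $\sigma=L\tau$, the expected fraction of indices that lie outside $\mathrm O$ and are mislabeled is at most $C\tau^\kappa+3Ne^{-2N\eta^2/m^2}$, where $C$ is independent of $\tau$ and $N$.*

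### 4.3 Interpretation of the Margin

One might expect errors only where two clusters meet. The margin also involves flats that are spanned by several clusters and are not clusters themselves. These flats do cause errors, even when the clusters are far apart (see Appendix A.7).

**Proposition 4.3.** *In $\mathbb R^3$ with coordinates $(t_1,t_2,t_3)$, let $F_1,F_2$ be the lines $\{t_1=\pm\frac12,\ t_3=0\}$ and let $F_3=\{t_1=0\}$. Take uniform measures on $F_k\cap\mathrm B$, $d=2$ and $\boldsymbol\pi=(\frac{1-p}2,\frac{1-p}2,p)$, with $p$ sufficiently small. Let $\eta,N,L,\sigma_0$ be as in Theorem 4.1, and let $\sigma\le\min(\sigma_0,1/(2L))$. With probability at least $1-4Ne^{-2N\eta^2/m^2}$, TSCC applied to the clean data mislabels every point of the third cluster with $|t_3|\le\sigma/L$.*

These three flats are at distance at least $1/2$ from one another. Yet for large $N$ the error fraction is of order $\sigma$, in agreement with $\kappa=1$.

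### 4.4 On Overestimating the Dimension

Suppose that all flats have dimension $d_0$ and that their union spans a flat of dimension at least $d_0+2$. There are two reasons to choose $d>d_0$ even when $d_0$ is known.

The first is robustness. With $d=d_0$, just $d_0+3$ generic outliers on a further $d_0$-flat produce, as $\sigma\to0$, the perfect tensor of $K+1$ clusters. The eigenvalue one then has multiplicity $K+1$ [8, Proposition 4.1], however large $N$ is. With $d=d_0+1$, Theorem 4.1 tolerates $\eta N$ outliers. The dependent columns add a nearly constant matrix to $\mathbf W$, as is done deliberately in regularized spectral clustering [2].

The second is the cost of sampling. With $d=d_0$ and equal weights, a uniform column of the limit tensor is nonzero with probability $K^{-d_0}$, so exponentially many columns are needed. Hardt and Moitra [12] showed that large random tuples can reveal a subspace much faster than small ones (see also [5]). TSCC benefits from this effect without modification (see Appendix A.8).

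**Proposition 4.4.** *Let $K\ge3$ flats of dimension $d_0$ have equal weights and linearly independent lifted spans. There is a value of $d$, depending only on $K$ and $d_0$, such that $d_0<d\le K(d_0+1)-2$ and*
$$\beta\ge\frac1{2K},\qquad\gamma\ge\frac1{3K^3(d_0+1)}.$$
*For this $d$, Theorem 4.1 applies with $1/\eta$ polynomial in $K$ and $d_0$. Hence polynomially many points and columns suffice.*

## 5 Conclusion and Future Work

TSCC does not need its tensor to be nearly perfect. With mixed dimensions the tensor approaches a different limit, and that limit has the correct leading eigenspace for every arrangement satisfying Assumption 1. Three questions remain.

**The size of the noise constants.** The proof expresses $L$ through a small-ball probability of the measures, and the resulting value is at least exponential in $d$. Proposition 4.4 therefore gives no polynomial bound on the tolerated noise. A differently normalized curvature might provide one.

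**The best choice of $d$.** Both $\beta$ and $\gamma$ are explicit functions of the polymatroid and the weights. For which dependent arrangements does some $d$ make both of them inverse polynomial?

**Iterative sampling.** The practical algorithm of [9] resamples columns within the estimated clusters. It would be useful to know whether this removes the errors in Proposition 4.3.

## A Proofs

### A.1 Proof of Lemma 3.1

If $\mathbf b$ is dependent, then some $V_{\mathrm T}$ contains more than $\dim V_{\mathrm T}$ of the lifts, so $\mathbf z$ is dependent.

For the converse we use Rado's theorem [18]: finitely many subsets of a vector space have linearly independent representatives if and only if any $j$ of them span a space of dimension at least $j$, for every $j$. Applied to $b_k$ copies of the lift of each $F_k$, this condition says that $\mathbf b$ is independent.

Start with such representatives and replace them, one at a time, with the random points. When a point of $F_k$ is replaced, the points whose lifts lie in the span of the other vectors form a flat of dimension at most $d$, possibly empty. This flat does not contain $F_k$, so it is $\mu_k$-null. Independence is thus preserved almost surely at each step, which proves the first part.

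Now let $\mathbf b\in\mathcal I$ and $\mathrm S=\mathrm S(\mathbf b)$. Tightness gives $\mathbf b(\mathrm S)=\dim V_{\mathrm S}$. If $\mathbf z$ is independent, the lifts with labels in $\mathrm S$ therefore span $V_{\mathrm S}$.

Finally, add a singleton $\{\mathbf u\}$, with $\mathbf u\notin V_{\mathrm S}$, to the family of sets. Rado's condition could fail only if $\mathbf u\in V_{\mathrm T}$ for a tight set $\mathrm T$. This is impossible, since tight sets lie in $\mathrm S$. The same replacement argument, with $\mathbf u$ kept fixed, finishes the proof. ∎

### A.2 Proof of Lemma 3.3

We use downward induction on closed sets, as in the proof of [16, Theorem 2.5]. That proof uses the fact that, in a matroid, the minimal closed sets above $\mathrm S$ partition $\mathrm E\setminus\mathrm S$. This fails for polymatroids. We obtain a substitute from the construction behind the Dilworth truncation [19, Chapter 48].

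The case $\mathrm S=\mathrm E$ is trivial. Otherwise put $\mathrm T=\mathrm E\setminus\mathrm S$ and
$$\varphi(\mathrm X)=\rho(\mathrm S\cup\mathrm X)-\rho(\mathrm S),\qquad\mathrm X\subseteq\mathrm T.$$
The function $\varphi$ is monotone and submodular, with $\varphi(\mathrm T)=m-\rho(\mathrm S)$. It is positive on nonempty sets because $\mathrm S$ is closed. We can thus choose a coordinatewise maximal $\mathbf c\in\mathbb Z_{\ge0}^{\mathrm T}$ subject to
$$\mathbf c(\mathrm X)\le\varphi(\mathrm X)-1\quad\text{for all nonempty }\mathrm X\subseteq\mathrm T.\tag{3}$$

Call a nonempty set *critical* if equality holds in (3). By maximality, every element of $\mathrm T$ lies in a critical set. If two critical sets $\mathrm X,\mathrm Y$ intersect, then
$$
\mathbf c(\mathrm X\cup\mathrm Y)=\mathbf c(\mathrm X)+\mathbf c(\mathrm Y)-\mathbf c(\mathrm X\cap\mathrm Y)\ge\varphi(\mathrm X)+\varphi(\mathrm Y)-\varphi(\mathrm X\cap\mathrm Y)-1\ge\varphi(\mathrm X\cup\mathrm Y)-1,
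$$
so their union is critical. The maximal critical sets $\mathrm X_1,\dots,\mathrm X_t$ therefore partition $\mathrm T$.

Each set $\mathrm S\cup\mathrm X_j$ is closed. Indeed, if $\varphi(\mathrm X_j\cup\{k\})=\varphi(\mathrm X_j)$ for some $k\in\mathrm T\setminus\mathrm X_j$, then $\mathrm X_j\cup\{k\}$ would be critical.

*Case $t\ge2$.* We have
$$\mathbf 1_{\mathrm T}=\frac1{t-1}\sum_{j=1}^t\mathbf 1_{\mathrm E\setminus(\mathrm S\cup\mathrm X_j)}.$$
Apply the induction hypothesis to each term. Since $\sum_j\varphi(\mathrm X_j)\ge\varphi(\mathrm T)$, the total weight is at most
$$\frac1{t-1}\sum_{j=1}^t\big(\varphi(\mathrm T)-\varphi(\mathrm X_j)\big)\le\varphi(\mathrm T).$$

*Case $t=1$.* Here $\mathbf c(\mathrm T)=\varphi(\mathrm T)-1$, and we show that $\mathrm S$ is itself a shadow. Let $\mathbf a$ be a maximal independent type supported on $\mathrm S$. Each element of $\mathrm S$ lies in a subset of $\mathrm S$ that is tight for $\mathbf a$, so $\mathbf a(\mathrm S)=\rho(\mathrm S)$. The type $\mathbf b=\mathbf a+\mathbf c$ therefore has size $m-1$. For $\mathrm Y\subseteq\mathrm S$ and nonempty $\mathrm X\subseteq\mathrm T$, submodularity gives
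$$\mathbf b(\mathrm Y\cup\mathrm X)\le\rho(\mathrm Y)+\varphi(\mathrm X)-1\le\rho(\mathrm Y\cup\mathrm X)-1.$$
Hence $\mathbf b\in\mathcal I$, the set $\mathrm S$ is tight, and no tight set meets $\mathrm T$. Thus $\mathrm S(\mathbf b)=\mathrm S$, and the single weight $w_{\mathbf b}=1\le\varphi(\mathrm T)$ suffices. ∎

### A.3 Proof of Theorem 3.2

Fix $\mathbf v\in\mathbb R^K$, and let $v_*$ be the maximum of $|\mathbf v(\mathrm S(\mathbf b))|$ over all types of size $d+1$. Each type has probability at least $p^{d+1}$, so
$$\mathbf v'\mathbf G\mathbf v=\mathbb E\,\mathbf v(\mathrm S(\mathbf b))^2\ge p^{d+1}v_*^2.\tag{4}$$
A dependent type exists, so $|\mathbf v(\mathrm E)|\le v_*$. Consequently $|\mathbf v(\mathrm E\setminus\mathrm S(\mathbf b))|\le2v_*$ for every $\mathbf b$.

Order the flats by nondecreasing dimension. Put $\mathrm C_k=\{j:F_j\subseteq F_k\}$ if $d_k\le d$, and $\mathrm C_k=\mathrm E$ otherwise. Each $\mathrm C_k$ is closed and has $\rho(\mathrm C_k)\ge2$. Since the flats are distinct and at most one has dimension above $d$,
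$$k\in\mathrm C_k\subseteq\{1,\dots,k\}.\tag{5}$$

Lemma 3.3 gives $|\mathbf v(\mathrm E\setminus\mathrm C_k)|\le2dv_*$, and hence $|\mathbf v(\mathrm C_k)|\le(2d+1)v_*$. By (5),
$$|v_k|\le(2d+1)v_*+\sum_{j<k}|v_j|.$$
Induction yields $\|\mathbf v\|\le\sum_k|v_k|\le2^K(2d+1)v_*$. Together with (2) and (4), this proves the bound on $\gamma$.

The range of $\widetilde{\mathbf Z}$ lies in the span of the cluster indicators and has dimension $K$, so the two spaces coincide. ∎

### A.4 Proof of Proposition 3.4

Let $f(\mathbf t)=\sum_{\mathbf a}\mathbf t^{\mathbf a}/\mathbf a!$, summed over the independent types of size $m$. These types are the bases of a polymatroid, so $f$ is Lorentzian [6, Theorem 3.10]. If the first partial derivatives of a Lorentzian polynomial are linearly independent, then its Hessian has signature $(+,-,\dots,-)$ at every positive point [16, Lemma 3.6 and Theorem 3.8].

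The coefficient of $\mathbf t^{\mathbf b}/\mathbf b!$ in $\sum_kv_k\partial_kf$ is $\mathbf v(\mathrm E\setminus\mathrm S(\mathbf b))$. Suppose that all these coefficients vanish. Lemma 3.3, applied to the closed sets $\emptyset$ and $\mathrm C_k$, gives $\mathbf v(\mathrm C_k)=0$ for all $k$. Then $\mathbf v=0$ by (5).

Hence $\nabla^2f(\boldsymbol\pi)$ has $K-1$ negative eigenvalues. The first claim follows from the identity
$$\mathbf M=\mathbf 1\mathbf 1'-d!\,\nabla^2f(\boldsymbol\pi).$$

For the second claim, take a line and a plane spanning $\mathbb R^3$, with $d=2$ and $\boldsymbol\pi=(2/3,1/3)$. A type $\mathbf a$ of size four is dependent exactly when $a_1\ge3$ or $a_2=4$. Thus
$$\mathbf M=\frac19\begin{pmatrix}8&4\\4&1\end{pmatrix},$$
whose determinant is negative. ∎

### A.5 Proof of Theorem 4.1

Put $\varepsilon=m\sqrt\eta$, so that $\varepsilon\le10^{-7/2}\sqrt p\,\beta^2\gamma$. Note that $m\ge4$ and $\gamma\le1$.

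**Step 1: a uniform small-ball estimate.** Let $\omega(s)$ be the larger of
$$
\sup_{k,\ \mathbf y\in\mathrm B}\mu_k\{\mathbf z:\|\mathbf z-\mathbf y\|\le4s\}\quad\text{and}\quad\sup_{\mathbf b\in\mathcal I,\ \mathbf y\in\mathrm B\setminus H_{\mathbf b}}\Pr\big(\Delta(\mathbf y,\mathbf z)\le s\,h(\mathbf y)\big),
$$
where in the second expression $\mathbf z$ is a random tuple of type $\mathbf b$. We claim that $\omega(s)\to0$ as $s\to0$.

The squared $\mu_k$-measure of a ball of radius $4s$ is at most the probability that two independent points from $\mu_k$ are within $8s$ of each other. This tends to zero because $\mu_k$ has no atoms.

For the second quantity, fix $\mathbf b$ and let $V=V_{\mathrm S(\mathbf b)}$. For a unit vector $\mathbf u\perp V$, set
$$g(\mathbf u)=\Delta(\mathbf z)\operatorname{dist}(\mathbf u,\operatorname{span}\hat{\mathbf z}).$$
The function $g$ is $2^d$-Lipschitz. By Lemma 3.1, $g(\mathbf u)>0$ almost surely for each fixed $\mathbf u$. If $\mathbf u_j\to\mathbf u$ and $s_j\to0$, then
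$$\Pr\big(g(\mathbf u_j)\le s_j\big)\le\Pr\big(g(\mathbf u)\le s_j+2^d\|\mathbf u_j-\mathbf u\|\big)\to0.$$
By compactness, $\sup_{\mathbf u}\Pr(g(\mathbf u)\le s)\to0$.

Next, $\operatorname{dist}(\hat{\mathbf y},V)\ge h(\mathbf y)/\sqrt2$ for $\mathbf y\notin H_{\mathbf b}$. This is clear if $H_{\mathbf b}$ is empty. Otherwise take $\mathbf y_0\in H_{\mathbf b}\cap\mathrm B$ and the unit normal $\mathbf n$ pointing from $H_{\mathbf b}$ to $\mathbf y$. The vector $(\mathbf n,-\mathbf n'\mathbf y_0)$ is orthogonal to $V$, has norm at most $\sqrt2$, and has inner product $\operatorname{dist}(\mathbf y,H_{\mathbf b})$ with $\hat{\mathbf y}$.

Let $\mathbf u$ be the direction of the component of $\hat{\mathbf y}$ orthogonal to $V$. Almost surely $V\subseteq\operatorname{span}\hat{\mathbf z}$, and then
$$\Delta(\mathbf y,\mathbf z)\ge\Delta(\mathbf z)\operatorname{dist}(\hat{\mathbf y},\operatorname{span}\hat{\mathbf z})=g(\mathbf u)\operatorname{dist}(\hat{\mathbf y},V)\ge g(\mathbf u)\,h(\mathbf y)/\sqrt2.$$
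This proves the claim.

Choose $s\in(0,1)$ with $\omega(s)\le\eta$, and set
$$L=2^{d+2}m^{3/2}s^{-(d+1)}/\varepsilon.$$
Since $h>0$, we can choose $\sigma_0\le s$ with $\mu_k(h<L\sigma_0)\le\eta$ for all $k$. Below, $\sigma\le\sigma_0$ and $\tau=\sigma/L\le s$.

**Step 2: the sampling event.** For $\mathbf y\in\mathrm B$ and a column $J$ of type $\mathbf b$, put $R_{\mathbf y}(J)=1$ if $\mathbf b$ is dependent or $\mathbf y\in H_{\mathbf b}$, and $R_{\mathbf y}(J)=0$ otherwise. By Assumption 1, almost surely $R_{\mathbf y_i}=R_{k(i)}$ for all $i$. Define two fractions:

- $\nu_1(\mathbf y)$ is the fraction of indices $j$ with $\|\mathbf y_j-\mathbf y\|\le4s$;
- $\nu_2(\mathbf y)$ is the fraction of columns with $R_{\mathbf y}(J)=0$ and $\Delta(\mathbf y,\mathbf y_J)\le s\,h(\mathbf y)$.

At most a fraction $m^2/N\le\eta$ of the columns repeat an index. For fixed $\mathbf y$, both means are therefore at most $2\eta$. Changing one sample point changes either fraction by at most $m/N$. By McDiarmid's inequality [15], each exceeds $3\eta$ with probability at most $e^{-2N\eta^2/m^2}$.

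If $\mathbf y$ is a function of one sample point $\mathbf y_i$, the same bound holds with $4\eta$ in place of $3\eta$. Indeed, replacing $\mathbf y_i$ in the sample with an independent copy, while keeping $\mathbf y$, changes the fractions by at most $m/N\le\eta$.

A union bound and Hoeffding's inequality now give, with the probability stated in the theorem,
$$
\nu_1(\mathbf y_i),\ \nu_2(\mathbf y_i)\le4\eta\ \text{ for all }i,\qquad\#\{i:h(\mathbf y_i)<L\sigma_0\}\le2\eta N.\tag{6}
$$
This event depends on neither $\sigma$ nor the corruption, and we assume it from now on. Call $i$ *good* if $i\notin\mathrm O$ and $h(\mathbf y_i)\ge L\sigma$. At most $3\eta N\le\varepsilon^2N$ indices are not good.

**Step 3: the rows of $\mathbf A$.** Call $J$ *regular for $i$* if it avoids $\mathrm O$, the entries of $\mathbf y_J$ are pairwise more than $4s$ apart, and each is more than $2s$ from $\mathbf x_i$.

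A ball of radius $2s$ that contains some $\mathbf y_j$ lies within distance $4s$ of $\mathbf y_j$. By (6), it contains at most $4\eta N$ clean points. Hence, for every $i$, including those in $\mathrm O$, the fraction of irregular columns is at most
$$m\eta+2m^2\eta+4m\eta\le4\varepsilon^2.$$

For a regular column, the points $\mathbf x_i,\mathbf x_J$ are at least $s$ apart, so (1) applies. Also, moving one of $m$ points within $\mathrm B$ by at most $\tau$ changes $\Delta$ by at most $2^d\tau$. We draw two conclusions.

(a) Suppose that $J$ is regular for $i$ and has dependent type. Then $\Delta(\mathbf x_i,\mathbf y_J)=0$, so $\Delta(\mathbf x_i,\mathbf x_J)\le m2^d\tau$. By (1) and the choice of $L$, the curvature is at most $\varepsilon\sigma$. Thus $A_{iJ}\ge1-\varepsilon$.

(b) Suppose that $\mathbf y\in\mathrm B$ satisfies
$$\|\mathbf x_i-\mathbf y\|\le\tau,\qquad h(\mathbf y)\ge L\sigma,\qquad\nu_2(\mathbf y)\le4\eta,$$
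and let $J$ be regular for $i$. If $R_{\mathbf y}(J)=1$, then $\Delta(\mathbf y,\mathbf y_J)=0$ by Lemma 3.1, and $A_{iJ}\ge1-\varepsilon$ as in (a). If $R_{\mathbf y}(J)=0$ and $J$ is not counted by $\nu_2(\mathbf y)$, then
$$\Delta(\mathbf x_i,\mathbf x_J)\ge sL\sigma-m2^d\tau\ge sL\sigma/2.$$
By (1), this gives $A_{iJ}\le e^{-1/\varepsilon}\le\varepsilon$. In the $L^2$ norm of the uniform distribution on columns, we obtain
$$\|A_{i\cdot}-R_{\mathbf y}\|\le(\varepsilon^2+4\varepsilon^2+4\eta)^{1/2}\le3\varepsilon.\tag{7}$$

For good $i$ we can take $\mathbf y=\mathbf y_i$ in (7). Since $\langle R_k,R_l\rangle=G_{kl}$, this gives $|W_{ij}-G_{k(i)k(j)}|\le6\varepsilon$ for good $i,j$. For arbitrary $i,j$, (a) gives
$$W_{ij}\ge(1-\varepsilon)^2(\beta-8\varepsilon^2)\ge\beta-10\varepsilon.$$

By Hoeffding's inequality, sampling $n$ columns changes no entry of $\mathbf W$ by more than $\varepsilon$, except with probability at most $2N^2e^{-2n\varepsilon^2}\le2N^2e^{-2n\eta}$. For both versions of the algorithm we therefore have
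$$|W_{ij}-G_{k(i)k(j)}|\le7\varepsilon\ \text{ for good }i,j,\qquad\beta/2\le W_{ij}\le1\ \text{ for all }i,j.\tag{8}$$

**Step 4: the eigenvectors.** Put $\theta_i=N^{-1}\sum_jW_{ij}$, so that $NZ_{ij}=W_{ij}/\sqrt{\theta_i\theta_j}$. By (8), $\theta_i\in[\beta/2,1]$ for all $i$, and $|\theta_i-\delta_{k(i)}|\le8\varepsilon$ for good $i$.

On $[0,1]\times[\beta/2,1]^2$, the function $(w,a,b)\mapsto w/\sqrt{ab}$ takes values in $[0,2/\beta]$, and its partial derivatives are bounded by $2/\beta^2$. Thus $N|Z_{ij}-\widetilde Z_{ij}|$ is at most $46\varepsilon/\beta^2$ for good $i,j$, and at most $2/\beta$ in all cases. Summing squares gives
$$\|\mathbf Z-\widetilde{\mathbf Z}\|_{\mathrm F}\le\xi,\qquad\|Z_{i\cdot}-\widetilde Z_{i\cdot}\|\le\xi/\sqrt N\ \text{ for good }i.\tag{9}$$

Set $\zeta=2\xi/\gamma$. The bound on $\eta$ implies $\zeta\le\sqrt p/32$, so $\xi\le\gamma/4$. Weyl's inequality now proves the first assertion.

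Let $\boldsymbol\Lambda$ be the diagonal matrix of the $K$ leading eigenvalues of $\mathbf Z$. Then $\mathbf U=\mathbf Z\mathbf U\boldsymbol\Lambda^{-1}$ and $\|\boldsymbol\Lambda^{-1}\|\le2/\gamma$. Define $\overline{\mathbf U}=\widetilde{\mathbf Z}\mathbf U\boldsymbol\Lambda^{-1}$, whose rows are constant on each cluster. Denote the rows of $\sqrt N\,\mathbf U$ by $\mathbf w_i$, and those of $\sqrt N\,\overline{\mathbf U}$ by $\mathbf q_{k(i)}$. By (9),
$$\|\mathbf U-\overline{\mathbf U}\|_{\mathrm F}\le\zeta,\qquad\|\mathbf w_i-\mathbf q_{k(i)}\|\le\zeta\ \text{ for good }i.\tag{10}$$
The first bound gives $\mathrm{TV}(\mathbf U)\le\zeta^2$, which is the second assertion.

The $K\times K$ matrix with rows $\sqrt{\pi_k}\,\mathbf q_k$ has the same singular values as $\overline{\mathbf U}$. By (10) these lie in $[1/2,2]$. Hence, for $k\ne l$,
$$\frac1{2\sqrt{\pi_k}}\le\|\mathbf q_k\|\le\frac2{\sqrt{\pi_k}},\qquad\|\mathbf q_k-\mathbf q_l\|\ge\frac12\sqrt{\frac1{\pi_k}+\frac1{\pi_l}}\ge1.\tag{11}$$

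**Step 5: $K$-means.** By (10), the optimal cost for the points $\mathbf w_i$ is at most $N\zeta^2\le pN/1024$. Each cluster has at least $pN/2$ good points. If no optimal center were within $1/8$ of $\mathbf q_k$, the good points of cluster $k$ would cost at least $(pN/2)(1/16)^2=pN/512$, a contradiction.

By (11), each $\mathbf q_k$ therefore has exactly one center within distance $1/8$. A good point is within $3/16$ of the center of its own cluster and at least $13/16$ from every other center. This proves the third assertion. ∎

### A.6 Proof of Corollary 4.2

For the first part, take $\sigma\le\sigma_0$ with $L\sigma\le\min_ih(\mathbf y_i)$.

For the second part, assume $L\tau\le\sigma_0$ and $L^2\tau\le1$. On the event of Theorem 4.1, a mislabeled index $i\notin\mathrm O$ has $\mathbf y_i$ within $L^2\tau$ of some $H_{\mathbf b}$ with $k(i)\notin\mathrm S(\mathbf b)$. If $F_k\cap H_{\mathbf b}$ is empty, no point of $F_k\cap\mathrm B$ is that close when $\tau$ is small. Otherwise, the distance to $H_{\mathbf b}$ is comparable on $F_k$ to the distance to $F_k\cap H_{\mathbf b}$. The relevant points then lie in a tube of radius $O(\tau)$ around a subflat of codimension at least $\kappa$, and have $\mu_k$-measure $O(\tau^\kappa)$. Summing over $k$ and $\mathbf b$ completes the proof. ∎

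### A.7 Proof of Proposition 4.3

We use the notation of Appendix A.5. All implied constants below are absolute.

The nonempty flats $H_{\mathbf b}$ are $F_1$, $F_2$, $F_3$ and the plane $P=\{t_3=0\}$. Every $\mathbf y\in P\cap F_3\cap\mathrm B$ has $h(\mathbf y)=1/2$. All these points have the same row $R_{\mathbf y}=R_*$, which equals one on the columns with shadow $\mathrm E$, $\{1,2\}$ or $\{3\}$.

Let $\sum_k\alpha_kR_k$ be the orthogonal projection of $R_*$ onto the span of $R_1,R_2,R_3$. The coefficients are unique by Theorem 3.2, and $\alpha_1=\alpha_2$ by symmetry. The rows $R_*$ and $R_1$ agree on columns that avoid the third cluster, so
$$\Big\|R_*-\sum_k\alpha_kR_k\Big\|^2\le\|R_*-R_1\|^2\le3p.$$
The residual equals $1-2\alpha_1$ on columns with shadow $\{1,2\}$, and $1-2\alpha_1-\alpha_3$ on columns with shadow $\mathrm E$. These classes have probabilities $\frac34(1-p)^3$ and $\beta=\frac14(1-p)^3$. Hence $\alpha_1=O(1)$ and $\alpha_3=O(\sqrt p)$.

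Add to the event (6) the requirement that $\nu_2\le4\eta$ at the projection of each $\mathbf y_i$ onto $P\cap F_3$. By Step 2, this costs probability at most $Ne^{-2N\eta^2/m^2}$.

Let $\mathbf y_i$ be a point of the third cluster with $|t_3|\le\sigma/L$. Applying (7) to its projection gives $\|A_{i\cdot}-R_*\|\le3\varepsilon$. Thus $W_{ij}$ is within $6\varepsilon$ of $\langle R_*,R_{k(j)}\rangle=\sum_k\alpha_kG_{k\,k(j)}$ for every good $j$.

Put $\delta_*=\sum_l\pi_l\langle R_*,R_l\rangle\ge\beta$. The computation leading to (9) shows that $Z_{i\cdot}$ is within $\xi/\sqrt N$ of the combination of the three cluster rows of $\widetilde{\mathbf Z}$ with coefficients $\alpha_k\sqrt{\delta_k/\delta_*}$. Multiplying by $\sqrt N\,\mathbf U\boldsymbol\Lambda^{-1}$ gives
$$\Big\|\mathbf w_i-\sum_k\alpha_k\sqrt{\delta_k/\delta_*}\;\mathbf q_k\Big\|\le\zeta.$$
By (11), $\|\mathbf w_i\|$ and $\|\mathbf q_1\|$ are $O(1)$, whereas $\|\mathbf q_3\|\ge1/(2\sqrt p)$. For small $p$, the point $\mathbf w_i$ is therefore closer to the first center than to the third. ∎

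### A.8 Proof of Proposition 4.4

Put $r=d_0+1$. For any $d\le Kr-2$, a type of size $d+1$ is independent exactly when all its entries are at most $r$. Its shadow then consists of the labels that occur $r$ times.

Draw independent uniform labels. Let $\Theta$ be the first time at which some label has occurred $r$ times, so that $r\le\Theta\le K(r-1)+1$. Let $j_0$ be an integer median of $\Theta$. The label drawn at time $\Theta+1$ repeats the previous one with probability $1/K$, independently of the past. Hence, for every $j>j_0$, some label occurs more than $r$ times among the first $j$ with probability at least $1/(2K)$.

With probability at least $\frac12(1-1/K)\ge\frac13$, we have $\Theta\ge j_0$ and the next label is not a repetition. In that case, at time $\Theta+1\le Kr-1$, no count exceeds $r$ and one or two counts equal $r$. There is thus a fixed $j$, with $j_0<j\le Kr-1$, at which this pattern has probability at least $1/(3Kr)$.

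Take $d=j-1$. Then $d_0<d\le Kr-2$, and the union of the flats spans a flat of dimension $Kr-1>d$. The preceding bound on repetitions gives $\beta\ge1/(2K)$.

By symmetry, $\mathbf G=(G_{11}-G_{12})\mathbf I+G_{12}\mathbf 1\mathbf 1'$. Therefore
$$
\lambda_{\min}(\mathbf G)=\Pr\big(1\in\mathrm S(\mathbf b),\ 2\notin\mathrm S(\mathbf b)\big)=\frac{\mathbb E\big[\,|\mathrm S(\mathbf b)|\,(K-|\mathrm S(\mathbf b)|)\,\big]}{K(K-1)}\ge\frac1{3K^2r},
$$
where we used $2(K-2)\ge K-1$. The bound on $\gamma$ follows from (2). ∎
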